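# Sorted Allocation and Tractable Revenue-Maximizing Payments for Auctions in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network auction must give bidders a reason both to bid truthfully and to invite their neighbours. Guo et al. (2025) showed that revenue-maximizing strategyproof payments can be computed efficiently for two classes of deterministic allocation rules, ID-MON and IP-MON. We extend this theorem to Invitation-Sorted Monotonicity (IS-MON). Assume that an invitation never makes winning impossible, which strategyproofness requires. Given a family of invitation sets that sorts the rule, we compute the revenue-maximizing payment from one critical bid per member, and no deterministic query algorithm needs fewer in the worst case. The case of a chain already strictly contains both earlier classes.

The larger class improves welfare. With single-minded bidders and $k$ items, no ID-MON or IP-MON rule approximates welfare within a factor below $k$, and the $\sqrt k$-approximate mechanism of Guo et al. is not strategyproof. We give a polynomial-time strategyproof $\sqrt k$-approximation whose payments maximize revenue for its allocation rule, even with private bundles. It may run a deficit. Finally, for value-monotone rules with capped critical bids, we determine the smallest worst-case overpayment achievable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.

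## 1 Introduction

In a network auction, the seller reaches distant buyers only through invitations made by other buyers [Li et al., 2017]. An invitation can bring in a competitor, so the payments must compensate the inviter. The size of this compensation depends on what would have happened under the invitation sets she did not choose, and there are exponentially many of these.

In a classical single-parameter auction, a monotone allocation rule determines the payment through one critical bid [Myerson, 1981]. Li et al. [2020] and Guo et al. [2025] obtained a comparable result on networks in two cases. In the first, invitations never help the inviter win (ID-MON). In the second, they never hurt her (IP-MON). In both, the revenue-maximizing payment is determined by at most two critical bids. Guo et al. applied this result to single-minded combinatorial auctions. They also asked whether every value-monotone rule has a tractable strategyproof payment.

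With complementary items, invitations work in both directions. One invitee may displace the inviter, while another may remove the bidder who was blocking her. We show that every good approximation must allow both effects. We then identify a weaker property that still makes the best payment easy to compute. Appendix A discusses related work.

### 1.1 Our Contributions

All mechanisms below are deterministic. "Revenue-maximizing" always refers to the individually rational and strategyproof payments for a given allocation rule.

(1) We show that for single-minded bidders and $k$ items, the best welfare ratio of an ID-MON rule is exactly $k$, and IP-MON rules have no finite ratio (Theorem 3.1). We also give a three-bidder counterexample to Theorem 5.1 of Guo et al. [2025].

(2) We introduce IS-MON. For an implementable rule with a given sorting family $\mathcal L$, we compute the revenue-maximizing payment from $|\mathcal L|$ critical bids (Theorem 4.1). This number is optimal for deterministic query algorithms, for every $\mathcal L$ (Theorem 4.2). The ID-MON and IP-MON payment formulas are special cases.

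(3) We answer the tractability question for value-monotone rules whose critical bids are at most a known cap $H$. Two critical bids give a strategyproof payment that overpays a bidder with $d$ invitees by at most $Hd/2$. Unless $\mathrm P=\mathrm{NP}$, the constant $1/2$ cannot be improved, even for the standard greedy rule (Theorem 4.3). If bidders may submit ordered lists, the loss disappears under a weaker solution concept (Theorem 4.4).

(4) We give an IS-MON rule for single-minded bidders with ratio $\sqrt k$ and polynomial-time revenue-maximizing payments (Theorem 5.1). The result extends to private bundles (Theorem 5.2). The exponent $1/2$ is optimal in polynomial time unless $\mathrm P=\mathrm{NP}$. The mechanism is not budget balanced.

Proofs that do not appear in the main text are in Appendices B–D.

## 2 Preliminaries

### 2.1 Network Auction Model

There is a seller $s$ and a finite set $N$ of bidders. Bidder $i$ has a private type $\theta_i=(v_i,r_i)$, where $v_i\ge0$ is her value for winning and $r_i$ is her set of neighbours. She reports a bid and invites a subset of $r_i$. The *participants* are the bidders reachable from $s$ along invitations.

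A mechanism $(f,p)$ assigns each bidder an outcome $f_i\in\{0,1\}$ and a payment $p_i\in\mathbb R$, and her utility is $f_iv_i-p_i$. The mechanism sees only the participants' reports. Other bidders lose and pay nothing. The seller's revenue is $\sum_ip_i$.

**Definition 2.1.** A mechanism is *individually rational* (IR) if a truthful bid gives nonnegative utility, whatever the invitations and the other reports. It is *strategyproof* (SP) if, for every possible type, bidding truthfully and inviting all neighbours is a dominant strategy.

A rule $f$ has *ratio* $\alpha$ if at every profile its welfare $\sum_if_iv_i$ is at least $1/\alpha$ times the optimum over the participants.

We usually fix a participant $i$ and the other reports $\theta_{-i}$, and write $f(v,r)$ for her outcome when she bids $v$ and invites $r$. Her own report does not affect whether she participates. We abbreviate $a\cup\{x\}$ and $a\setminus\{x\}$ to $a+x$ and $a-x$.

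**Definition 2.2.** A rule is *value-monotone* if $f(v,r)$ is always nondecreasing in $v$. Its *critical bid* is then $v^*(r)=\inf\{v:f(v,r)=1\}\in[0,\infty]$. A value-monotone rule is

- *ID-MON* if $f(v,a)\ge f(v,a')$ whenever $a\subseteq a'$;
- *IP-MON* if $f(v,a)\le f(v,a')$ whenever $a\subseteq a'$;
- *exclusion-free* if $v^*(a)<\infty$ and $a\subseteq a'$ imply $v^*(a')<\infty$.

### 2.2 Strategyproof Network Auctions

Write $y^+=\max\{y,0\}$, with $(v-\infty)^+=0$ and $0\cdot\infty=0$. For a value-monotone rule, let $\delta(a,a')$ be the Lebesgue measure of the set of bids that win with $a$ and lose with $a'$. It equals $0$ if $v^*(a)=\infty$, and $(v^*(a')-v^*(a))^+$ otherwise. Equivalently,
$$\delta(a,a')=\sup_{v\ge0}\big[(v-v^*(a))^+-(v-v^*(a'))^+\big].\tag{1}$$
In particular, $\delta$ satisfies the triangle inequality.

The next lemma restates the characterization of Li et al. [2020], allowing infinite critical bids.

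**Lemma 2.1.** *Let $f$ be value-monotone. Then $(f,p)$ is IR and SP if and only if, for every $i$ and $\theta_{-i}$, there is a real-valued reward function $b$ such that*
$$p_i(v,r)=f(v,r)\,v^*(r)-b(r),\tag{2}$$
$$b(\emptyset)\ge0,\qquad b(a')-b(a)\ge\delta(a,a')\quad\text{for all }a\subseteq a'.\tag{3}$$

*Proof.* Fix $r$. By Myerson's lemma, truthful bidding is optimal for every value exactly when the payment has the form (2) for some constant $b(r)$. The truthful utility is then $b(r)+(v-v^*(r))^+$. By (1), a bidder with neighbour set $a'$ never gains from inviting only $a$ exactly when $b(a')-b(a)\ge\delta(a,a')$. IR says that $b\ge0$, and given these inequalities it reduces to $b(\emptyset)\ge0$. ∎

Since $b$ is finite, a value-monotone rule with an SP payment must be exclusion-free.

A *list* of $r$ is an ordering $\pi$ of its elements. Let $\pi_j$ be the set of its first $j$ elements, and put
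$$\Gamma(\pi)=\sum_{j=1}^{|r|}\delta(\pi_{j-1},\pi_j),\qquad b^*(r)=\max_{\pi\text{ a list of }r}\Gamma(\pi).$$
Let $p^*$ be the payment (2) with reward $b^*$. The following is the usual longest-path solution of incentive constraints [Rochet, 1987; Vohra, 2011], and we use it only as a tool.

**Lemma 2.2.** *If $f$ is value-monotone and exclusion-free, then $(f,p^*)$ is IR and SP. Every IR and SP payment $p$ for $f$ satisfies $p_i\le p_i^*$ for all bidders and profiles.*

*Proof.* The reward $b^*(r)$ is finite. It depends only on the participants' reports, because withdrawing invitations adds no participant. Appending $x$ to a best list of $a$ gives $b^*(a+x)\ge b^*(a)+\delta(a,a+x)$, and the triangle inequality yields (3). Conversely, summing (3) along any list $\pi$ of $r$ gives $b(r)\ge\Gamma(\pi)$. ∎

The difficulty is that $b^*(r)$ is a maximum over $|r|!$ lists.

## 3 Single-minded Network Auction

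The seller owns a set $\mathcal K$ of $k$ items. Bidder $i$ wants a nonempty bundle $S_i\subseteq\mathcal K$, and winners must have disjoint bundles. Bundles are public until Section 5.2.

### 3.1 Counterexample to Net-$\sqrt k$-APM

The greedy rule of Lehmann et al. [2002] scans bidders by decreasing $v_i/\sqrt{|S_i|}$ and accepts each bidder whose bundle is still free. The mechanism Net-$\sqrt k$-APM combines this rule with the ID-MON payment: a winner pays $v^*(\emptyset)$ and a loser pays $v^*(\emptyset)-v^*(r)$. Theorem 5.1 of Guo et al. [2025] states that it is IR and SP.

**Proposition 3.1.** *Net-$\sqrt k$-APM is neither IR nor SP.*

*Proof.* Consider three bidders.

| Bidder | Bundle | Value | Reached through |
|---|---|---|---|
| $A$ | $\{1,2\}$ | 1 | $s$ |
| $B$ | $\{2,3\}$ | 2 | $s$ |
| $C$ | $\{3,4\}$ | 3 | $A$ |

Without $C$, bidder $A$ must outbid $B$, so $v_A^*(\emptyset)=2$. If $A$ invites $C$, then $C$ blocks $B$. Bidder $A$ wins, pays $2$, and has utility $-1$. If she invites nobody, she loses and has utility $0$. ∎

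### 3.2 Reason and a Lower Bound

The example shows that the greedy rule is not ID-MON. No other ID-MON or IP-MON rule can take its place, regardless of running time.

**Theorem 3.1.** *With $k$ items and single-minded bidders, no ID-MON rule has ratio less than $k$, and no IP-MON rule has finite ratio. Both bounds hold on path networks. Some ID-MON rule has ratio $k$.*

## 4 Monotonicity and Implementability

### 4.1 Invitation-Sorted Monotone Allocation

We allow invitations to help and to hurt, and we restrict only the sets that are out of order.

**Definition 4.1.** A *sorting family* on a set $r$ is a family $\mathcal L$ of subsets of $r$ such that

1. $\emptyset,r\in\mathcal L$, and $\mathcal L$ is closed under intersection;
2. for each $a\in\mathcal L$ other than $r$, some $x\in r\setminus a$ has $a+x\in\mathcal L$.

Let $\operatorname{cl}(a)$ be the smallest member of $\mathcal L$ containing $a$. An element $x$ is *overdue at $a$* if $x\in\operatorname{cl}(a)\setminus a$.

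These families are the convex geometries of Edelman and Jamison [1985]. The main example is the chain of prefixes of a list. There, $x$ is overdue at $a$ when $a$ omits $x$ but contains a later element.

**Definition 4.2 (IS-MON).** Fix $i$, $\theta_{-i}$ and $r$. A value-monotone rule is *sorted by* $\mathcal L$ if, for every bid $v$, every $a\subseteq r$, every $x$ overdue at $a$ and every $z\in a$,
$$f(v,a)\in\{f(v,a-z),\ f(v,a-z+x),\ f(v,a+x)\}.\tag{4}$$
The rule is *Invitation-Sorted Monotone* with respect to a choice of families, one for each $(i,\theta_{-i},r)$, if it is sorted by each of them. It is *linearly IS-MON* if the families can be chosen to be chains.

Condition (4) says that a set which skips $x$ shares its outcome with at least one of three nearby sets.

**Proposition 4.1.** *Let $f$ be value-monotone and let $d=|r|$.*

*(a) If $f$ is ID-MON or IP-MON, it is sorted by the prefixes of any list of $r$.*

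*(b) Suppose that for nonempty $a\subseteq r$, the outcome $f(v,a)$ depends on $a$ only through its last elements in $w\ge1$ given linear orders. Then $f$ is sorted by the intersections of $w$ prefixes, one from each order. This family has at most $(d+1)^w$ members.*

*(c) The rule $f$ is always sorted by the family of all subsets of $r$.*

Thus every value-monotone rule is sorted by some family. The size of that family measures the cost of computing its payment.

### 4.2 Revenue-Maximizing Payment

**Theorem 4.1 (Main theorem).** *Let $f$ be exclusion-free and IS-MON. For a bidder who invites $r$, let $\mathcal L$ be the given sorting family. Define $B(\emptyset)=0$ and, for nonempty $a\in\mathcal L$,*
$$B(a)=\max\{B(a-x)+\delta(a-x,a):x\in a,\ a-x\in\mathcal L\}.$$
*Charge her $f(v,r)v^*(r)-B(r)$. Then:*

1. *The mechanism is IR and SP.*
2. *At every profile, every bidder pays at least as much as under any other IR and SP payment for $f$.*
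3. *Her payment is computed from her outcome and $|\mathcal L|$ critical bids, with $O(|\mathcal L|(|r|+1))$ further operations and look-ups.*

*If $\mathcal L$ is the chain of prefixes of $\pi$, then $B(r)=\Gamma(\pi)$, and $|r|+1$ critical bids suffice.*

When the finite critical bids are integers in $[0,H]$, each is found by binary search with $O(\log(H+2))$ runs of $f$.

The two earlier formulas follow at once. For an ID-MON rule with finite critical bids, the sum $\Gamma(\pi)$ telescopes to $v^*(r)-v^*(\emptyset)$. For an IP-MON rule, every term is zero. These are Theorems 4.2 and 4.4 of Guo et al. [2025]. Section 5 gives a linearly IS-MON rule that lies in neither class.

The count in Theorem 4.1 is exact. A *query* evaluates the allocation, or one critical bid, at a single profile.

**Theorem 4.2.** *Let $\mathcal L$ be any sorting family on a nonempty set $r$. Suppose a deterministic algorithm is given $\mathcal L$, accesses the rule only by queries, and computes $p_i^*$ for every exclusion-free rule sorted by $\mathcal L$. Then it makes at least $|\mathcal L|$ queries on some such rule.*

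### 4.3 Implementation Complexity for General Rules

We now drop the assumption that a small family is known. A *cap* is a finite function $H(r)\ge v^*(r)$ that is nondecreasing in $r$ and is determined by the reports of the other participants. For the greedy rule with bundles of equal size, the highest competing bid is a cap.

**Theorem 4.3.** *(a) Let $f$ be value-monotone with cap $H$. The reward*
$$b(r)=\tfrac12\big(H(r)|r|+v^*(r)-v^*(\emptyset)\big)$$
*defines an IR and SP payment with $p_i\ge p_i^*-\frac12H(r)|r|$.*

*(b) Assume $\mathrm P\ne\mathrm{NP}$. Let $p$ be any polynomial-time IR and SP payment for the greedy rule on instances with bundles of equal size, and let $H$ be the highest competing bid. There is a sequence of instances, with $|r|\to\infty$, on which some bidder has*
$$p_i\le p_i^*-\big(\tfrac12-o(1)\big)H(r)|r|.$$
*On these instances $p$ has negative revenue, while $p^*$ has nonnegative revenue.*

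So with a known cap, strategyproofness is as easy as computing critical bids, but revenue maximization is hard. In particular, Net-$\sqrt k$-APM cannot be repaired by computing the right optimal payment in polynomial time, unless $\mathrm P=\mathrm{NP}$.

The hard step is finding a best list, and this step can be left to the bidder. In the *list auction*, she submits a bid $v$ and a list $\pi$ of the set $r$ she invites. The seller applies $f$ to the bids and sets, and charges $f(v,r)v^*(r)-\Gamma(\pi)$.

**Theorem 4.4.** *For every exclusion-free value-monotone rule, the list auction uses $|r|+1$ critical bids per bidder and has the following properties.*

1. *A truthful bid gives nonnegative utility.*
2. *Given any action, bidding truthfully and appending all omitted neighbours to the list is at least as good, against all actions of the others.*
3. *Whatever lists are submitted, every bidder pays at least $p_i^*$ at the reported profile.*

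The best order may depend on the other reports, so the list auction is not SP in the sense of Definition 2.1. Neither its allocation nor its revenue guarantee requires bidders to find that order.

## 5 Combinatorial Network Auction

### 5.1 The Leader-Price Rule

Give each participant $j$ the score $v_j/(|S_j|+\sqrt k)$. Ties in scores and in distances are broken by a fixed indexing of the bidders.

**Algorithm 1 (Leader-Price rule).**

1. The participant with the best score is the *leader*. She receives her bundle. Let $\lambda$ be her score.
2. Scan the other participants by increasing distance from $s$ in the reported network. Bidder $j$ receives $S_j$ if all its items are free and $v_j\ge\lambda|S_j|$.

A bidder's invitations can change the leader, but they cannot change who is scanned before her. This is why the rule can be sorted.

**Theorem 5.1.** *For single-minded bidders with public bundles, on any network, the Leader-Price rule has ratio $\sqrt k$. It has finite critical bids and is linearly IS-MON. With the payment of Theorem 4.1, it is a polynomial-time IR and SP mechanism that maximizes revenue for this allocation rule.*

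For $k\ge2$, Theorem 3.1 shows that this ratio is out of reach for both ID-MON and IP-MON. For fixed $\varepsilon>0$, achieving ratio $k^{1/2-\varepsilon}$ is NP-hard even without a network or incentives [Lehmann et al., 2002; Zuckerman, 2007].

The payment is explicit. Fix bidder $i$. Let $h(a)$ be the best-ranked other participant when she invites $a$. For a possible rival $h$, let $\lambda_h$ be the score of $h$. Let $A_h$ be the set of items still free at $i$'s turn when $h$ is the leader. If there is no other participant, use a lowest-ranked dummy with $\lambda_h=0$ and $A_h=\mathcal K$. Define
$$P_h(S)=\lambda_h\big(|S|+\sqrt k\cdot\mathbf 1[S\not\subseteq A_h]\big).$$
The *sorted list* $\pi$ of $r$ orders the invitees $x$ from worst to best $h(\{x\})$, with ties broken by index. Appendix D shows that $v^*(a)=P_{h(a)}(S_i)$ and that the optimal reward is $\Gamma(\pi)$.

### 5.2 Private Bundles

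Now each bidder also reports her bundle. A winner receives the bundle she reported, and obtains her value if it contains her true bundle. IR and SP refer to truthful reports of both value and bundle. Put
$$\Delta(h,h')=\max_{S\subseteq\mathcal K}\big(P_{h'}(S)-P_h(S)\big),\qquad \hat b(r)=\sum_{j=1}^{|r|}\Delta\big(h(\pi_{j-1}),h(\pi_j)\big),$$
where $\pi$ is the sorted list of $r$.

**Theorem 5.2.** *With private bundles, run the Leader-Price rule and charge $f_i\,P_{h(r)}(S)-\hat b(r)$ to a bidder who reports bundle $S$ and invites $r$. This mechanism is IR and SP, has ratio $\sqrt k$, and runs in polynomial time. Every bidder pays at least as much as under any other IR and SP payment for this allocation rule.*

## 6 Discussion

Efficient computation of revenue-maximizing payments does not require invitations to act in one direction. A known small sorting family is enough, and for single-minded bidders this improves the attainable ratio from $k$ to $\sqrt k$.

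Our optimality statements compare payments for a fixed allocation rule, and they do not exclude deficits. For $k=1$ the Leader-Price rule is efficient, so no IR and SP payment for it is budget balanced [Li et al., 2020]. We do not know whether a deterministic polynomial-time $O(\sqrt k)$-approximation can keep every reward within a constant multiple of the optimal welfare. It is also open whether knapsack auctions admit a constant ratio with sorting families of polynomial size.

## A Related Work

The closest results are the optimal ID-MON payment of Li et al. [2020] and its IP-MON counterpart in Guo et al. [2025]. Fang et al. [2024] and Li et al. [2024] give frameworks for combinatorial network auctions. Zhang et al. [2026] obtain approximate efficiency with randomized budget-balanced mechanisms for single-item and multi-unit sales. These three works construct mechanisms, whereas our main theorem concerns the best payment for a given rule.

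Several ingredients come from earlier work. Kawasaki et al. [2020] order bidders by distance from the seller. Selling sequentially at a uniform item price is used by Dobzinski et al. [2006], and Bartal et al. [2003] set the price scale from the highest bid. Our hardness proof uses the familiar encoding of Boolean circuits by greedy independent sets [Cook, 1985]. The list auction follows the idea of leaving a hard optimization to the bidders [Nisan and Ronen, 2007]. Its incentive guarantee is modelled on the algorithmic implementation of Babaioff et al. [2009].

## B Omitted Proof from Section 3

### Proof of Theorem 3.1

Suppose an ID-MON rule has ratio $\alpha$ with $1\le\alpha<k$. Choose $\eta>0$ with $\alpha\eta<1$ and $\alpha(1+\eta)<k$. Choose $J$ with $\eta(1+\eta)^J>\alpha$.

Build a path starting at $s$. Its first bidder wants all of $\mathcal K$ and has value $1$. She is followed by rounds $j=0,\dots,J$. Round $j$ consists of $k$ *small* bidders, one for each single item, each with value $\eta(1+\eta)^j$. For a small bidder $m$, let $\theta^m$ be the profile in which the path is followed up to $m$ and $m$ invites nobody. By ID-MON, if a small bidder $m'$ wins in $\theta^m$, then she also wins in $\theta^{m'}$.

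On the whole path the optimum exceeds $\alpha$, so some small bidder wins there, and hence also in her own truncated profile. Let $m$ be the first small bidder who wins in $\theta^m$. No earlier small bidder wins in $\theta^m$, and the first bidder conflicts with $m$. The welfare in $\theta^m$ is therefore $v_m$.

If $m$ is in round $0$, the optimum is at least $1>\alpha v_m$. Otherwise the whole previous round participates, and the optimum is at least $kv_m/(1+\eta)>\alpha v_m$. Both cases contradict the ratio.

Now suppose an IP-MON rule has finite ratio $\alpha$. A sole participant with value $1$ must win. She still wins after inviting a bidder with the same bundle and value $2\alpha$, which contradicts the ratio.

Finally, serving only the highest bidder, with ties broken by index, is ID-MON. It has ratio $k$ because a feasible allocation has at most $k$ winners. ∎

## C Omitted Proofs from Section 4

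### C.1 Proof of Proposition 4.1

(a) We have $a-z\subseteq a\subseteq a+x$. By monotonicity, the Boolean value $f(v,a)$ lies between $f(v,a-z)$ and $f(v,a+x)$, so it equals one of them.

(b) The family contains $\emptyset$ and $r$, is closed under intersection, and has at most $(d+1)^w$ members. An element $x\notin a$ lies in $\operatorname{cl}(a)$ exactly when it precedes some element of $a$ in each order. Adding an overdue element therefore changes none of the last elements. So $f(v,a+x)=f(v,a)$, which gives (4).

It remains to check condition 2 of Definition 4.1. Let $a\ne r$ be a member, and choose $x\in r\setminus a$ with $\operatorname{cl}(a+x)$ of minimum size. Suppose some $y$ is overdue at $a+x$. Since $x\notin\operatorname{cl}(a)$, there is an order in which $x$ follows all of $a$. In that order $y$ precedes $x$, so $x\notin\operatorname{cl}(a+y)$. Then $\operatorname{cl}(a+y)\subsetneq\operatorname{cl}(a+x)$, contradicting the choice of $x$. Hence $a+x$ is a member.

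(c) No element is ever overdue. ∎

### C.2 Proof of Theorem 4.1

By Lemma 2.2, parts 1 and 2 follow once we show $B(r)=b^*(r)$.

**Step 1: extension inside a member.** *If $c\subsetneq c'$ are members of $\mathcal L$, then $c+x\in\mathcal L$ for some $x\in c'\setminus c$.*

Pass from $c$ to $r$ within $\mathcal L$, one element at a time. Let $c''$ be the first set on the way that meets $c'\setminus c$. Then $c''\cap c'$ is a member of the form $c+x$.

Consequently every member can be reached from $\emptyset$ by single additions within $\mathcal L$. So the recursion is well defined, and $B(r)$ is the maximum of $\Gamma$ over the lists of $r$ whose prefixes all lie in $\mathcal L$.

**Step 2: exchange.** *Suppose $z$ immediately precedes $x$ in a list, and $x$ is overdue at the prefix $a$ that ends with $z$. Then swapping $z$ and $x$ does not decrease $\Gamma$.*

For a bid $v$, call step $j$ a *drop* if $f(v,\pi_{j-1})=1$ and $f(v,\pi_j)=0$. By the definition of $\delta$, the value $\Gamma(\pi)$ is the integral over $v$ of the number of drops. The swap changes only the middle set of the segment
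$$a-z,\quad a,\quad a+x,$$
replacing it by $a-z+x$. Fix $v$.

- If the outcomes at the two ends differ, the number of drops in the segment does not depend on the middle outcome.
- If they agree, the segment has one drop when the middle outcome differs from them, and none otherwise. If $f(v,a)$ differs from them, then (4) forces $f(v,a-z+x)=f(v,a)$, so the drop survives.

Thus the number of drops does not decrease at any bid.

**Step 3: sorting.** Take any list of $r$. Suppose its prefixes up to $c$ lie in $\mathcal L$, but the next prefix $c+y$ does not. Apply Step 1 to $c\subsetneq\operatorname{cl}(c+y)$. This gives $x\in\operatorname{cl}(c+y)\setminus c$ with $c+x\in\mathcal L$. In particular $x\ne y$, so $x$ occurs after $y$.

As long as $x$ is after $y$, the set $a$ of elements before $x$ contains $c+y$. Hence $x\in\operatorname{cl}(a)\setminus a$, and Step 2 lets us swap $x$ with its predecessor. Repeat until $x$ directly follows $c$.

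The new list has a longer initial run of prefixes in $\mathcal L$, and $\Gamma$ has not decreased. After at most $|r|$ such rounds, all prefixes lie in $\mathcal L$. Therefore $B(r)=b^*(r)$.

For part 3, compute $v^*(a)$ for each $a\in\mathcal L$, and evaluate the recursion in order of increasing size. Each member has at most $|r|$ predecessors. If $\mathcal L$ is a chain, only one list has all its prefixes in $\mathcal L$. ∎

### C.3 Proof of Theorem 4.2

We use rules under which only $i$ can win, and her outcome depends only on her own report. She wins when her bid is at least a threshold.

- Under $f^0$, the threshold is $1$ for every invitation set.
- For $c\in\mathcal L$, the rule $f^c$ differs from $f^0$ only at the set $c$. Its threshold there is $2$ if $c\ne\emptyset$, and $0$ if $c=\emptyset$.

All these rules are value-monotone and exclusion-free. They are also sorted by $\mathcal L$. Indeed, a set $a$ with an overdue element is not in $\mathcal L$, so its threshold is $1$. At least one of the distinct sets $a-z$ and $a+x$ also has threshold $1$, which gives (4).

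Let $i$ bid $1/2$ and invite $r$. She loses under every one of these rules. Under $f^0$ we have $b^*(r)=0$. Under $f^c$, a list having $c$ as a prefix shows that $b^*(r)\ge1$. So her payments under the two rules differ.

Each query concerns a single invitation set of $i$. If the algorithm makes fewer than $|\mathcal L|$ queries on $f^0$, it misses some $c\in\mathcal L$. It then returns the same answer on $f^0$ and $f^c$, and one of these answers is wrong. ∎

### C.4 Proof of Theorem 4.3

(a) We have $b(\emptyset)=0$. For $x\notin a$, let $u=v^*(a+x)-v^*(a)$. Both critical bids lie in $[0,H(a+x)]$, so
$$b(a+x)-b(a)\ge\tfrac12\big(H(a+x)+u\big)\ge\tfrac12(|u|+u)=\delta(a,a+x).$$
The triangle inequality gives (3). Also,
$$b^*(r)\ge\delta(\emptyset,r)\ge\tfrac12\big(v^*(r)-v^*(\emptyset)\big),$$
so $b(r)-b^*(r)\le\frac12H(r)|r|$.

(b) Let $\varphi$ be a CNF formula with at least one variable and one clause. Let $\ell$ be its number of variables plus its number of clauses, and put $M=\ell^2$. Create the following bidders.

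| Bidder | Value | Reached through |
|---|---|---|
| $x_j$, for each variable | $M^2+2M+3$ | $i$ |
| $\bar x_j$, for each variable | $M^2+2M+2$ | $s$ |
| one bidder for each clause | $M^2+2M+1$ | $s$ |
| $z_j$, for $1\le j\le2M$ | $M^2+j$ | $i$ |
| $i$ | $0$ | $s$ |

Only $i$ has anyone to invite. The conflicts are as follows:

- $x_j$ conflicts with $\bar x_j$;
- each clause conflicts with its literals;
- each $z_j$ conflicts with all clauses and with all other $z$-bidders;
- $i$ conflicts with $z_j$ for odd $j$.

Use one item for each conflicting pair, and add private items to make all bundles equally large. The instance has polynomial size, and the greedy rule scans bidders by value.

*Critical bids.* Suppose $i$ invites $a$. Run the greedy rule with her bid removed and her invitations kept. Her critical bid is the highest value of a conflicting winner in this run, or $0$ if there is none.

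Regard variable $j$ as true when $x_j\in a$. Exactly the true literals win, and then exactly the falsified clauses win. If some clause wins, no $z$-bidder wins. Otherwise the invited $z$-bidder of highest index wins, if there is one. Hence $v^*(a)=M^2+j$ when $a$ encodes a satisfying assignment and its highest $z$-index $j$ is odd. In all other cases $v^*(a)=0$.

For the full neighbour set $r$ we have $v^*(r)=0$, so by (2) she pays minus her reward.

*The gap.* If $\varphi$ is unsatisfiable, then $b^*(r)=0$ and $p_i^*=0$. If $\varphi$ is satisfiable, list the true variables of a satisfying assignment, then $z_1,\dots,z_{2M}$, then the remaining neighbours. The critical bid rises $M$ times from $0$ to more than $M^2$. So $b^*(r)\ge M^3$, and Lemma 2.2 gives $p_i\le-M^3$.

Suppose $p_i>-M^3$ held for all unsatisfiable formulas with $\ell$ sufficiently large. Then computing $p_i$ would decide satisfiability in polynomial time. Hence there are unsatisfiable formulas with arbitrarily large $\ell$ for which
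$$p_i\le-M^3=p_i^*-M^3.$$
Since $H(r)=M^2+2M+3$ and $2M\le|r|\le2M+\ell$, we have $M^3=(\frac12-o(1))H(r)|r|$.

*Revenue.* At most $\ell+1$ other bidders win. By IR, the other bidders pay at most $(\ell+1)H(r)=O(\ell^5)$ in total, while $M^3=\ell^6$. So $p$ has negative revenue for large $\ell$. Under $p^*$, all rewards on these instances are zero, so its revenue is nonnegative. ∎

### C.5 Proof of Theorem 4.4

Fix the other actions. A bidder with value $v$ who submits a list $\pi$ of $r$ has utility at most
$$\Gamma(\pi)+(v-v^*(r))^+,$$
with equality when she bids truthfully. This quantity is nonnegative, which proves part 1.

Appending the elements of $r_i\setminus r$ raises $\Gamma$ by at least $\delta(r,r_i)$, by the triangle inequality. By (1), the second term falls by at most that amount. This proves part 2. Part 3 follows from $\Gamma(\pi)\le b^*(r)$. ∎

## D Omitted Proofs from Section 5

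### D.1 Proof of Theorem 5.1

**Welfare.** Let $X$ be the set of allocated items. The leader's value is $\lambda(|S_j|+\sqrt k)$, where $S_j$ is her bundle. Every other winner $j$ has value at least $\lambda|S_j|$. The welfare is therefore at least
$$\lambda(\sqrt k+|X|).$$

Every participant satisfies $v_j\le\lambda(|S_j|+\sqrt k)$. If $S_j\cap X=\emptyset$, then $j$ lost although her bundle was free, so $v_j<\lambda|S_j|$. In an optimal allocation the bundles have total size at most $k$, and at most $|X|$ of them meet $X$. The optimum is thus at most
$$\lambda k+\lambda\sqrt k\,|X|=\sqrt k\cdot\lambda(\sqrt k+|X|).$$

**Critical bids.** Fix $i$ and $\theta_{-i}$. A shortest path to $i$ uses no invitation made by $i$. Any path that uses one is longer than her distance from $s$. Hence the bidders preceding $i$ in the distance order, and their relative order, do not depend on her report. This shows that $A_h$ depends only on $h$ and $\theta_{-i}$.

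Suppose she bids $v$ for a bundle $S$ and invites $a$, and write $h=h(a)$. If she outranks $h$, she is the leader and wins. Otherwise $h$ is the leader, and she wins exactly when $S\subseteq A_h$ and $v\ge\lambda_h|S|$.

Outranking $h$ requires $v\ge\lambda_h(|S|+\sqrt k)$, and it is guaranteed when this inequality is strict. So the rule is value-monotone, with the finite critical bid $P_h(S)$. Moreover, her outcome depends on $a$ only through $h(a)$.

**Sorting.** A simple path from $s$ uses at most one invitation made by $i$. For nonempty $a$, the set of participants under $a$ is therefore the union of the sets of participants under $\{x\}$, over $x\in a$. It follows that $h(a)=h(\{x\})$, where $x$ is the last element of $a$ in the sorted list. Proposition 4.1(b) with $w=1$ shows that the prefixes of this list sort the rule. Theorem 4.1 now gives IR, SP and optimality of the payment.

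**Running time.** Each $h(\{x\})$ is found by a graph search among the participants, and each $A_h$ by one scan. For rational bids, all quantities lie in $\mathbb Q(\sqrt k)$ and can be computed and compared exactly in polynomial time. ∎

### D.2 Proof of Theorem 5.2

The welfare bound is unchanged. The rivals $h(a)$, the functions $P_h$ and the sorted order do not depend on $i$'s bid or bundle. Since $P_h(\emptyset)=0$, the function $\Delta$ is nonnegative. It also satisfies $\Delta(h,h)=0$ and the triangle inequality.

**Incentives.** Let $i$ have value $v$ and true bundle $S_i$, and suppose she invites $a$. The price $P_{h(a)}$ is nonnegative and nondecreasing under inclusion. So any report of a bid and a bundle gives her utility at most
$$\hat b(a)+\big(v-P_{h(a)}(S_i)\big)^+.\tag{5}$$
The truthful report attains (5), which is nonnegative. This proves IR.

For $x\notin a$, we claim that
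$$\hat b(a+x)-\hat b(a)\ge\Delta\big(h(a),h(a+x)\big).$$
The sorted list of $a+x$ arises from that of $a$ by inserting $x$. If $x$ comes last, the claim holds with equality. Otherwise $h(a+x)=h(a)$, and one term $\Delta(g,g')$ of $\hat b(a)$ is replaced by
$$\Delta\big(g,h(\{x\})\big)+\Delta\big(h(\{x\}),g'\big).$$
The claim then follows from the triangle inequality.

Adding $x$ lowers the second term of (5) by at most $\Delta(h(a),h(a+x))$. So (5) is nondecreasing in $a$, and the mechanism is SP.

**Optimality.** Take any IR and SP payment for the rule. For each fixed nonempty bundle $S$, Lemma 2.1 gives a reward function $b_S$ with $b_S(\emptyset)\ge0$ and
$$b_S(a')-b_S(a)\ge\big(P_{h(a')}(S)-P_{h(a)}(S)\big)^+\qquad\text{for }a\subseteq a'.$$

Consider a bidder with value $0$ who reports $(0,S,a)$. She can win only if her critical bid is $0$, so her utility is $b_S(a)$, whatever her true bundle. SP therefore forces all the functions $b_S$ to equal one function $b$.

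Maximizing over $S$ gives $b(a')-b(a)\ge\Delta(h(a),h(a'))$. Summing along the sorted list gives $b(r)\ge\hat b(r)$.

**Running time.** We need $\Delta(h,h')$ only when $\lambda_h\le\lambda_{h'}$. In that case
$$P_{h'}(S)-P_h(S)=(\lambda_{h'}-\lambda_h)|S|+\lambda_{h'}\sqrt k\,\mathbf 1[S\not\subseteq A_{h'}]-\lambda_h\sqrt k\,\mathbf 1[S\not\subseteq A_h].$$
The first two terms are nondecreasing in $S$. The last term is constant on the subsets of $A_h$, and also constant on all remaining bundles. The maximum is therefore attained at $S=A_h$ or at $S=\mathcal K$, and two evaluations suffice. ∎
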